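\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\age}{\Delta}
\newcommand{\fmax}{f_{\max}}
\newcommand{\reff}{r_{\mathrm{eff}}}

\title{Age of Information over Time in Preemptive Memoryless Networks:
An Equivalent M/G/$\infty$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single source updates a monitor through a finite network in which
transmissions start at Poisson epochs and every node keeps, and forwards
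copies of, its freshest update. Lines of preemptive memoryless servers and
Poisson gossip networks are examples. We show that the stationary age in any
such network is distributed as the age of a unique M/G/$\infty$ queue, whose
arrival rate is the min-cut capacity. Moreover, the age process of this queue
dominates that of the network in the supermodular order. The distribution of
the age at one instant therefore controls its evolution, whatever the
topology. It determines the rate of fresh deliveries up to a logarithmic
factor, the root-mean-square time since the last delivery up to a factor of
two, and the asymptotic variance of the running average age up to a factor of
three. For point-to-point links with bounded degrees, bounded rates and no
propagation delay, the delivery rate is at most a constant over the square
root of the effective resistance between source and monitor.
\end{abstract}

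\section{Introduction}
A status updating system is commonly rated by the average age of the
information at its monitor \cite{KYG}. For a line of preemptive exponential
servers with rates $\mu_1,\ldots,\mu_n$, fed by a rate $\lambda$ Poisson
source, Yates \cite{Yates18} found this average to be
$1/\lambda+\sum_i1/\mu_i$. The derivation uses fake updates, which let each
server run on a Poisson clock whether or not it has anything new to send.
Preemption is age-optimal for such servers on any topology \cite{BSS}.

The stationary age in these networks is now well understood. Its distribution
was found for the line in \cite{Yates20} and its mean for arbitrary gossip
networks in \cite{Yates21}. Nasser, Issa and Abou-Faycal \cite{NIA} showed
that it is distributed as the length of a shortest path with independent
exponential link lengths; see also \cite{MM}. Correlations between the ages
at different nodes were studied in \cite{AD}.

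All of these results describe the network at one instant, and they do not
distinguish a fake update from a real one. They leave aside several issues
raised in \cite{Yates18}: the rate at which updates actually reach the
monitor, and the survivor bias of those that do. The simulations in
\cite{Yates18} also suggest that the thinning of updates goes together with
larger fluctuations of the age and with slower convergence of its running
average. Such questions involve two or more instants. The mean peak age
\cite{CCE} has been computed recursively for the line \cite{SSMD}, and the
order of the peak version age is known on rings \cite{SU}, but we know of no
such results for general topologies.

We ask whether the observations in \cite{Yates18} are features of the line or
laws of all networks. They turn out to be laws. Consider any finite
single-source network with Poisson transmission epochs, in which nodes forward
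copies of their freshest updates. Broadcasts, erasures and random propagation
delays are allowed. Theorem~\ref{thm:queue} associates with it a single
M/G/$\infty$ queue, driven at the min-cut rate $C$. This queue has exactly the
same age distribution as the network, and its age process is at least as
dependent over time. Let $X$ and $X'$ be independent copies of the stationary
age, with variance $\sigma^2$ and maximal density $\fmax$. The comparison
leads to the following bounds, whose constants do not depend on the network.
\begin{itemize}
\item The rate $\theta$ of deliveries that reduce the age satisfies
$\fmax\le\theta\le\fmax(1+\ln(C/\fmax))$. The peak age is stochastically
larger than the age (Theorem~\ref{thm:rate}).
\item The time $R$ since the last such delivery satisfies
$\sigma^2\le\E[R^2]\le4\sigma^2$ (Theorem~\ref{thm:gap}). In this sense
thinning and fluctuation are the same phenomenon.
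\item The running average age obeys a central limit theorem with variance
between $\frac16\E|X'-X|^3$ and $\frac12\E|X'-X|^3$ (Theorem~\ref{thm:clt}).
\end{itemize}
For delay-free point-to-point links with bounded degrees and rates, we deduce
that $\theta=O(\reff^{-1/2})$, where $\reff$ is the effective resistance
between source and monitor (Theorem~\ref{thm:res}). In particular, in a planar
grid the rate of fresh updates vanishes with distance, although the min-cut
capacity does not.

Our main tool is the conditional correlation inequality of van den Berg,
H\"aggstr\"om and Kahn for percolation \cite{BHK}. We need a directed Poisson
version, which we prove by their Markov chain method. The induction that turns
it into a supermodular comparison resembles arguments for Markov chains
\cite{HuPan}, although the age at the monitor need not be Markov. The age
distribution of infinite-server queues was derived in \cite{Inoue}. The proof
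of Theorem~\ref{thm:res} uses a perturbation of link lengths in the spirit of
the planar anti-concentration bounds \cite{PP,Chatterjee,Elboim}, and a
variance bound of Aldous \cite{Aldous}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:corr} proves
the correlation inequality. The equivalent queue is constructed in
Section~\ref{sec:queue}. Sections~\ref{sec:deliveries}--\ref{sec:res} treat
deliveries, running averages and effective resistance.
Section~\ref{sec:line} returns to the line, and Section~\ref{sec:concl}
concludes.

\section{System Model}\label{sec:model}
The network has a finite node set $V$ that contains a source $0$ and a monitor
$m\ne0$. At time $t$ the source holds an update with timestamp $t$. Every
other node holds the freshest update that it has received.

A \emph{transmission} $z=(\tau,I,d)$ has a start time $\tau\in\R$, a nonempty
set $I\subseteq V$ of senders, and delays $d_j\in[0,\infty]$ for $j\in V$. It
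copies the freshest update held in $I$ at time $\tau$. Node $j$ receives the
copy at time $\tau+d_j$, or never if $d_j=\infty$. The transmissions form a
Poisson process $\omega$ with intensity $d\tau\times\nu$, where $\nu$ is a
finite measure on the pairs $(I,d)$.

We call the network \emph{simple} if every transmission has one sender, one
receiver and zero delay. A simple network is a directed graph whose link $e$
fires as a Poisson process of rate $\mu_e$. This is the model of
\cite{Yates21,NIA}. With fake updates, the line of \cite{Yates18} is the
simple network $0\to1\to\cdots\to n\to m$ with link rates
$\lambda,\mu_1,\ldots,\mu_n$.

We say that $z$ \emph{feeds} $z'=(\tau',I',d')$ if $\tau<\tau'$ and
$\tau+d_j\le\tau'$ for some $j\in I'$. A \emph{chain} is a sequence of
transmissions in which each one feeds the next. A \emph{route from $s$ to $t$}
is a chain in $\omega$ whose first member starts no earlier than $s$ and has
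the source as a sender, and whose last member is received by the monitor by
time $t$. All members of such a route start in $[s,t]$. The timestamp and the
age at the monitor are
\begin{align*}
U(t)&=\max\{s:\text{there is a route from $s$ to $t$}\},\\
\age(t)&=t-U(t).
\end{align*}
The process $\age(t)$ is stationary, and adding transmissions can only
decrease it. Let $X$ have the distribution $F$ of $\age(0)$, let $X'$ be an
independent copy, and put
\[
Z=X'-X,\qquad \sigma^2=\mathrm{Var}(X),\qquad \Fb=1-F .
\]
Since $\Fb(x)=1$ for $x<0$, we have for all real $s$ and $t$ that
\begin{equation}\label{eq:void}
\Prob[U(t)<s]=\Fb(t-s).
\end{equation}

A \emph{cut} is a set $S\subset V$ that contains $0$ but not $m$. A
transmission \emph{crosses} $S$ if it has a sender in $S$ and $d_j<\infty$ for
some $j\notin S$. The \emph{min-cut capacity} $C$ is the smallest rate of
crossing transmissions over all cuts. We assume throughout that $C>0$. Write
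$H(x)=-\ln\Fb(x)$.

\begin{lemma}\label{lem:tail}
For $x\ge0$, $H(x)\le Cx$. Moreover, $H(x)/x\to C$ as $x\to\infty$. In
particular, all moments of $X$ are finite.
\end{lemma}
\begin{IEEEproof}
On any route, the first member that is received outside a cut $S$ crosses $S$.
Hence $\Fb(x)\ge e^{-Cx}$.

Now let $C_b$ be the min-cut capacity when only receptions with delay at most
$b$ are counted, so that $C_b\uparrow C$ as $b\to\infty$. Start at time $0$
with $S=\{0\}$. Wait for a transmission from $S$ that has a receiver
$j\notin S$ with $d_j\le b$, wait a further time $b$, and add $j$ to $S$.
After fewer than $|V|$ such rounds, $m\in S$ and a route from time $0$ has
been completed. Given the past, each wait for a transmission is exponential
with rate at least $C_b$. Thus $X$ is stochastically at most $|V|b$ plus a sum
of $|V|$ independent exponential $(C_b)$ variables, and
$\liminf H(x)/x\ge C_b$.
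\end{IEEEproof}

\section{A Conditional Correlation Inequality for AoI}\label{sec:corr}
We use the Harris--FKG inequality for Poisson processes
\cite[Theorem~20.4]{LP}. It states that two square-integrable functionals have
nonnegative covariance if both are increasing in the points of one region and
decreasing in the points of its complement. In particular, $\age(s)$ and
$\age(t)$ are positively correlated. The next lemma shows that the sign is
reversed once we know that no route lies in the period shared by two
observation windows.

\begin{lemma}\label{lem:key}
Let $t_1,\ldots,t_k\le t\le t'$, and let $Y$ be a bounded nondecreasing
function of $(U(t_1),\ldots,U(t_k))$. For every $s$,
\[
\Cov\bigl(Y,\ind\{U(t')\ge s\}\bigm|U(t)<s\bigr)\le0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $Q=\{U(t)<s\}$, which has positive probability by Lemma~\ref{lem:tail}. If
$s\ge t$, then $\Prob[Q]=1$ and the two variables are independent. So let
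$s<t$. Let $\X$ be the space of possible transmissions that start in $[s,t]$,
and let $\eta=\omega\cap\X$. The intensity $\Lambda$ of $\eta$ is finite.

For a finite set $\alpha\subset\X$ we define two regions of $\X$.
\begin{itemize}
\item $\Acal(\alpha)$ consists of those $z$ that have the source as a sender,
or are fed by the last member of a chain in $\alpha$ whose first member has
the source as a sender.
\item $\Bcal(\alpha)$ consists of those $z$ that are received by the monitor
by time $t$, or feed the first member of a chain in $\alpha$ whose last member
is so received.
\end{itemize}
Both regions increase with $\alpha$. Put $A(\alpha)=\alpha\cap\Acal(\alpha)$
and $B(\alpha)=\alpha\cap\Bcal(\alpha)$, and write $A=A(\eta)$ and
$B=B(\eta)$. Then $Q=\{A\cap B=\emptyset\}$. The event $Q$ is determined by
$B$ alone, since it says that no member of $B$ has the source as a sender.
Similarly, it is determined by $A$ alone.

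\emph{Step 1: conditional laws.} For $\beta\subseteq\eta$, we have $B=\beta$
if and only if
\[
B(\beta)=\beta\quad\text{and}\quad
(\eta\setminus\beta)\cap\Bcal(\beta)=\emptyset .
\]
Necessity follows from $\Bcal(\eta)=\Bcal(B)$. For sufficiency, note that
$\beta=B(\beta)\subseteq B$. If a chain in $\eta$ that reaches the monitor by
time $t$ had a member outside $\beta$, its last such member would lie in
$\Bcal(\beta)$, which is excluded.

Let $\xi$ be an independent copy of $\eta$. Summing over the subsets $\beta$
of $\eta$ with the multivariate Mecke equation \cite[Theorem~4.4]{LP}, we
obtain for measurable $g\ge0$ that
\begin{multline*}
\E[g(B,\eta\setminus B)]=\sum_{j\ge0}\frac1{j!}\int
\ind\{B(\beta)=\beta\}\,e^{-\Lambda(\Bcal(\beta))}\\
\times\E\bigl[g(\beta,\xi\setminus\Bcal(\beta))\bigr]\,\Lambda^j(d\beta).
\end{multline*}
Thus, given $B=\beta$, the set $\eta\setminus B$ is distributed as
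$\xi\setminus\Bcal(\beta)$. On $Q$ no chain from the source meets $B$, so
$A=A(\eta\setminus B)$. Hence, on $Q$, the conditional law of $A$ given
$B=\beta$ is that of $A(\xi\setminus\Bcal(\beta))$. Symmetrically, the
conditional law of $B$ given $A=\alpha$ is that of
$B(\xi\setminus\Acal(\alpha))$.

\emph{Step 2: alternating resampling.} Take independent copies $\xi_j,\xi'_j$
of $\eta$. Set $B_0=\emptyset$ and
\[
A_j=A\bigl(\xi_j\setminus\Bcal(B_{j-1})\bigr),\qquad
B_j=B\bigl(\xi'_j\setminus\Acal(A_j)\bigr).
\]
By induction, $A_j$ is increasing in $\xi_1,\xi_2,\ldots$ and decreasing in
$\xi'_1,\xi'_2,\ldots$, while the opposite holds for $B_j$. By Harris--FKG,
$\Cov(g_1(A_j),g_2(B_j))\le0$ for all bounded increasing $g_1$ and $g_2$.

If we instead draw $B_0$ from the law of $B$ given $Q$, then by Step~1 every
pair $(A_j,B_j)$ has the law of $(A,B)$ given $Q$. The two versions of the
recursion agree from the first $j$ with $\xi_j=\emptyset$, and each $j$ has
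this property with probability $e^{-\Lambda(\X)}>0$. The first version
therefore converges in total variation to the conditional law, and
\begin{equation}\label{eq:bhk}
\Cov\bigl(g_1(A),g_2(B)\mid Q\bigr)\le0 .
\end{equation}

\emph{Step 3: transmissions outside $[s,t]$.} A route that ends by time $t$
uses only members of $B$ and transmissions that start before $s$. A route from
$s$ to $t'$ uses only members of $A$ and transmissions that start after $t$.
So $Y$ is an increasing function of $B$ and of the transmissions before $s$,
and $\ind\{U(t')\ge s\}$ is an increasing function of $A$ and of the
transmissions after $t$. These two outer families are independent of each
other and of $\eta$. Averaging over them reduces the claim to \eqref{eq:bhk}.
\end{IEEEproof}

For $x,a,b\ge0$, take $t=0$, $s=-x$, $t'=b$ and $Y=\ind\{U(0)\ge-x-a\}$ in
Lemma~\ref{lem:key}. Passing to complementary events gives
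\begin{multline}\label{eq:two}
\Prob[\age(0)>x+a,\ \age(b)>x+b]\\
\le\frac{\Fb(x+a)\Fb(x+b)}{\Fb(x)} .
\end{multline}

\section{The Equivalent Queue}\label{sec:queue}
In an M/G/$\infty$ queue, fresh updates arrive as a Poisson process and reach
the monitor after independent, almost surely finite service times. This queue
is itself a network in our sense, with two nodes and a random delay. For
arrival rate $c$ and service distribution $G$, its age $\age^*(t)$ satisfies
\begin{equation}\label{eq:mginf}
\Prob[\age^*(t)>x]=\exp\Bigl(-c\int_0^xG(y)\,dy\Bigr),
\end{equation}
because the number of updates that both arrive and depart in $[t-x,t]$ is
Poisson.

A function $\phi$ on $\R^k$ is \emph{supermodular} if
$\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$. The order defined by these
functions compares the dependence of random vectors with equal marginals
\cite{MS}.

\begin{theorem}\label{thm:queue}
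In every network of Section~\ref{sec:model}, the age has a nondecreasing,
right-continuous hazard rate $h$ with $h(\infty)=C$. There is exactly one
M/G/$\infty$ queue whose age $\age^*(t)$ has distribution $F$. It has arrival
rate $C$ and service distribution $G=h/C$. For all $t_1<\cdots<t_k$ and all
bounded continuous supermodular $\phi$,
\begin{multline}\label{eq:sm}
\E\,\phi(\age(t_1),\ldots,\age(t_k))\\
\le\E\,\phi(\age^*(t_1),\ldots,\age^*(t_k)).
\end{multline}
\end{theorem}
\begin{IEEEproof}
The event on the left of \eqref{eq:two} contains $\{U(b)<-x-a\}$, which has
probability $\Fb(x+a+b)$. Hence
\[
H(x+a+b)+H(x)\ge H(x+a)+H(x+b).
\]
Since $H$ is monotone and $0\le H(x)\le Cx$, it is convex and continuous on
$[0,\infty)$. Let $h$ be its right derivative. Lemma~\ref{lem:tail} gives
$h(\infty)=C$, so $h/C$ is a distribution function. Existence and uniqueness
of the queue now follow from \eqref{eq:mginf}.

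Reflecting all coordinates preserves supermodularity. It therefore suffices to
prove \eqref{eq:sm} for the timestamps $U$ and $U^*$ in place of the ages. We
use induction on $k$, with equality at $k=1$.

Let $W$ be the latest arrival time among the updates that leave the queue
during $(t_{k-1},t_k]$, with $W=-\infty$ if there is none. Then $W$ is
independent of $U^*(t_1),\ldots,U^*(t_{k-1})$, and
$U^*(t_k)=U^*(t_{k-1})\vee W$. By \eqref{eq:void},
\begin{equation}\label{eq:W}
\Prob[W<s]=\Fb(t_k-s)/\Fb(t_{k-1}-s).
\end{equation}
Take the queue to be independent of the network, and put
\begin{gather*}
y=(U(t_1),\ldots,U(t_{k-1})),\\
u=U(t_k),\qquad u'=U(t_{k-1})\vee W .
\end{gather*}
We claim that, for every $s$ and every bounded nondecreasing $\psi$,
\begin{equation}\label{eq:step}
\E[\psi(y)\ind\{u\ge s\}]\le\E[\psi(y)\ind\{u'\ge s\}].
\end{equation}
On $\{U(t_{k-1})\ge s\}$ both indicators equal one. On the complementary event
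$Q$, \eqref{eq:void} and \eqref{eq:W} give
$\Prob[u\ge s\mid Q]=\Prob[W\ge s]$. Lemma~\ref{lem:key} then yields
\begin{align*}
\E[\psi(y)\ind\{u\ge s\}\mid Q]&\le\E[\psi(y)\mid Q]\,\Prob[W\ge s]\\
&=\E[\psi(y)\ind\{u'\ge s\}\mid Q],
\end{align*}
which proves \eqref{eq:step}.

Fix a grid $s_0<\cdots<s_L$. Let $[u]$ be the largest grid point not exceeding
$u\vee s_0$. Then
\[
\phi(y,[u])=\phi(y,s_0)+\sum_{l=1}^L\psi_l(y)\ind\{u\ge s_l\},
\]
where $\psi_l(y)=\phi(y,s_l)-\phi(y,s_{l-1})$ is nondecreasing by
supermodularity. By \eqref{eq:step}, $\E\,\phi(y,[u])\le\E\,\phi(y,[u'])$.
Refining and extending the grid gives
\[
\E\,\phi(y,u)\le\E\,\phi(y,u')=\E\,\tilde\phi(y),
\]
where $\tilde\phi(v)=\E\,\phi(v,v_{k-1}\vee W)$ for $v\in\R^{k-1}$.

For fixed $w$, the map $v\mapsto(v,v_{k-1}\vee w)$ preserves $\vee$ and
$\wedge$. So $\tilde\phi$ is bounded, continuous and supermodular. By the
induction hypothesis, $\E\,\tilde\phi(y)$ is at most
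\[
\E\,\tilde\phi(U^*(t_1),\ldots,U^*(t_{k-1}))
=\E\,\phi(U^*(t_1),\ldots,U^*(t_k)),
\]
as required.
\end{IEEEproof}

From now on, $f=h\Fb$ denotes the density of $X$, and $\fmax=\sup f$.

As an example, one preemptive server with $\lambda=\mu_1=1$ has
$\Fb(x)=(1+x)e^{-x}$. Its equivalent queue has unit arrival rate and the
heavy-tailed service distribution $G(x)=x/(1+x)$. For simple networks, the
monotonicity of $h$ can also be deduced from Pr\'ekopa's theorem
\cite{Prekopa}, since a shortest path length is concave in the link lengths.
The main content of Theorem~\ref{thm:queue} is the comparison \eqref{eq:sm}.

\begin{corollary}\label{cor:cx}
Let $p$ be a nondecreasing penalty with $\E|p(X)|<\infty$. For every $T>0$ and
every convex $\Phi:\R\to\R$,
\[
\E\,\Phi\Bigl(\int_0^Tp(\age(t))\,dt\Bigr)
\le\E\,\Phi\Bigl(\int_0^Tp(\age^*(t))\,dt\Bigr).
\]
Moreover, for $x>0$,
\[
\Prob[\age(t)>x\text{ for all }t\in[0,T]]\le\Fb(x)e^{-h(x-)T}.
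\]
\end{corollary}
\begin{IEEEproof}
Suppose first that $p$ is bounded and continuous and that $\Phi$ is Lipschitz.
A convex function of a Riemann sum $\delta\sum_ip(x_i)$ is supermodular, so
the first claim follows from \eqref{eq:sm}. A general $p$ is a limit in
$L^1(F)$ of bounded continuous nondecreasing functions, and both integrals
then converge in $L^1$. A general $\Phi$ is an increasing limit of Lipschitz
convex functions.

Now take $p=\ind_{(x,\infty)}$ and $\Phi(v)=(v-T+\epsilon)^+/\epsilon$, and
let $\epsilon\to0$. This bounds the probability in the second claim by the
probability that $\age^*>x$ almost everywhere on $[0,T]$. That event requires
$\age^*(0)\ge x$. It also requires that no update with service time below $x$
departs in $(0,T)$. Such departures occur independently of $\age^*(0)$, at
rate $CG(x-)=h(x-)$.
\end{IEEEproof}

Thus the variance and the moment generating function of any such time-averaged
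penalty, over any horizon, are bounded by those of one explicit queue.

\section{Deliveries and Peak Age}\label{sec:deliveries}
A \emph{delivery} is a jump of $U(t)$. Fake and obsolete updates do not count.
Deliveries are among the receptions at the monitor, so they have a finite rate
$\theta$. The \emph{peak} of a delivery at time $t$ is $\age(t-)$. Let
$\Pi(J)$ be the rate of deliveries whose peak lies in $J$. The peak age
$\hat X$ has distribution $\Pi/\theta$.

\begin{lemma}\label{lem:deliv}
For $\epsilon>0$, let $q_\epsilon(x)=1-\Fb(x+\epsilon)/\Fb(x)$. For every
Borel set $J\subseteq(0,\infty)$,
\[
\Prob[\age(0)\in J,\ U(\epsilon)>U(0)]\le\int_Jq_\epsilon(x)f(x)\,dx .
\]
\end{lemma}
\begin{IEEEproof}
For $0\le x<y$, apply Lemma~\ref{lem:key} with $t=0$, $s=-x$, $t'=\epsilon$
and $Y=\ind\{U(0)\ge-y\}$. This gives
\[
\Prob[x<\age(0)\le y,\ U(\epsilon)\ge-x]\le(F(y)-F(x))\,q_\epsilon(x).
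\]
Partition a bounded interval $J=(a,b]$ into cells $(x,y]$, sum over the cells,
and let the mesh go to zero. The right side converges to the stated integral
because $q_\epsilon$ is continuous. If $\age(0)\in J$ and $U(\epsilon)>U(0)$,
then the left endpoint $x$ of the cell containing $\age(0)$ eventually
satisfies $U(\epsilon)\ge-x$. Fatou's lemma proves the claim for intervals,
and hence for Borel sets.
\end{IEEEproof}

\begin{theorem}\label{thm:rate}
In every network of Section~\ref{sec:model}, for $x\ge0$ and Borel
$J\subseteq(0,\infty)$,
\begin{equation}\label{eq:Pi}
\Pi((x,\infty))\ge f(x),\qquad\Pi(J)\le\int_Jh(y)f(y)\,dy .
\end{equation}
Consequently,
\begin{equation}\label{eq:theta}
\fmax\le\theta\le\E[h(X)]\le\fmax\Bigl(1+\ln\frac C{\fmax}\Bigr).
\end{equation}
The peak age $\hat X$ is stochastically larger than $X$, and
\begin{equation}\label{eq:peak}
\E[X]\le\E[\hat X]\le\E[X]+\Bigl(2+\ln\frac C\theta\Bigr)\E|Z| .
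\end{equation}
\end{theorem}
\begin{IEEEproof}
The first bound in \eqref{eq:Pi} is the usual level-crossing bound
(cf.~\cite{IMTT}). Between consecutive deliveries the age spends time at most
$\epsilon$ in $(x,x+\epsilon]$, and none unless the next peak exceeds $x$.
Taking expectations over a long interval gives
$F(x+\epsilon)-F(x)\le\epsilon\,\Pi((x,\infty))$. Now let $\epsilon\to0$.

For the second bound it suffices to treat open $J$. Divide $(0,1]$ into cells
of length $\epsilon=1/N$. Count the cells that contain a delivery and at whose
left endpoint the age lies in $J$. As $N\to\infty$, the lower limit of this
count is at least the number of deliveries in $(0,1]$ with peak in $J$. By
Fatou's lemma and Lemma~\ref{lem:deliv},
\[
\Pi(J)\le\liminf_{\epsilon\to0}\int_J\frac{q_\epsilon(y)}{\epsilon}f(y)\,dy .
\]
Since $q_\epsilon/\epsilon\le C$ and $q_\epsilon/\epsilon\to h$, this proves
\eqref{eq:Pi}.

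The first two inequalities in \eqref{eq:theta} follow at once. For the third,
note that $h\le\min(C,\fmax/\Fb)$ and that $\Fb(X)$ is uniform on $(0,1)$.

Because $h$ is nondecreasing, \eqref{eq:Pi} gives
\[
\Pi((0,x])\le h(x)F(x),\qquad\Pi((x,\infty))\ge h(x)\Fb(x).
\]
Hence $\Fb(x)\Pi((0,x])\le F(x)\Pi((x,\infty))$, which rearranges to
$\Prob[\hat X\le x]\le F(x)$.

Finally, put $L=\ln(C/\theta)\ge0$. By \eqref{eq:Pi},
$\Prob[\hat X>x]\le\min(1,e^L\Fb(x))$. Therefore
\[
\E[\hat X]-\E[X]\le\int_0^\infty F(x)\min(1,e^L\Fb(x))\,dx ,
\]
whereas $\E|Z|=2\int F\Fb\,dx$. Substitute $v=H(x)$ on $\{H>0\}$. Since $H$ is
convex, $dx=w(v)\,dv$ with $w$ nonincreasing, so $w$ is a mixture of
indicators of intervals $(0,a)$. It is enough to compare the two integrals for
such an indicator. The second equals $(1-e^{-a})^2$. The first is
\[
\int_0^a(1-e^{-v})\min(1,e^{L-v})\,dv\le(1-e^{-a})\,u,
\]
where $u=\min(a,1+L)$. Since $1-e^{-a}\ge u/(1+u)\ge u/(2+L)$, we obtain
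\eqref{eq:peak}.
\end{IEEEproof}

At age $x$, the equivalent queue makes deliveries at rate $h(x-)$. It
therefore attains the second bound in \eqref{eq:Pi}, and its delivery rate is
$\E[h(X)]$. Among all networks with a given age distribution, this queue
delivers the most updates. In the other direction, a density bounded by
$\fmax$ has variance at least $1/(12\fmax^2)$, so every network satisfies
\begin{equation}\label{eq:unc}
\theta\ge\frac1{\sqrt{12}\,\sigma}.
\end{equation}

The rate $\theta$ weights all gaps between deliveries equally. An observer at
a fixed time sees instead the time $R$ since the last delivery. For $R$ there
is a two-sided bound with no logarithm.

\begin{theorem}\label{thm:gap}
In every network of Section~\ref{sec:model}, $\Prob[R>g]\ge\Prob[Z>g]$ for all
$g>0$, and
\[
\sigma^2\le\E[R^2]\le4\sigma^2 .
\]
\end{theorem}
\begin{IEEEproof}
By stationarity, $\Prob[R>g]=\Prob[U(g)=U(0)]$. Lemma~\ref{lem:deliv} with
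$J=(0,\infty)$ gives
\[
\Prob[R>g]\ge\E\Bigl[\frac{\Fb(X+g)}{\Fb(X)}\Bigr]
\ge\E[\Fb(X+g)]=\Prob[Z>g].
\]
Since $Z$ is symmetric, $\E[R^2]\ge\E[(Z^+)^2]=\sigma^2$.

If $U(g)=U(0)$, then $\age(g)-\age(0)=g$. Hence
\begin{align*}
\tfrac g2\,\Prob[R>g]&\le\E\bigl[(\age(g)-\age(0)-\tfrac g2)^+\bigr]\\
&=\int\Prob[\age(0)\le x,\ \age(g)>x+\tfrac g2]\,dx\\
&\le\int F(x)\Fb(x+\tfrac g2)\,dx=\E[(Z-\tfrac g2)^+].
\end{align*}
The last inequality is Harris--FKG, applied to one increasing and one
decreasing event. Integrating over $g$,
\[
\E[R^2]\le4\int_0^\infty\E[(Z-\tfrac g2)^+]\,dg=4\,\E[(Z^+)^2],
\]
which equals $4\sigma^2$.
\end{IEEEproof}

The update that the monitor holds at time $0$ had age $\age(0)-R$ when it was
delivered. Its mean transit time is thus smaller than the average age by
\begin{equation}\label{eq:bias}
\E[R]\in\bigl[\tfrac12\E|Z|,\ 2\sigma\bigr].
\end{equation}

\section{The Running Average}\label{sec:clt}
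Let $\tilde\age(T)=T^{-1}\int_0^T\age(t)\,dt$, and define
\[
\Gamma=\int_{-\infty}^\infty\Cov(\age(0),\age(t))\,dt .
\]
Since $\age(t)$ depends on transmissions going back a time of order $\E[X]$,
one might expect $\Gamma$ to be of order $\sigma^2\E[X]$. In fact it is
governed by the fluctuations alone.

\begin{theorem}\label{thm:clt}
In every network of Section~\ref{sec:model},
\begin{equation}\label{eq:Gamma}
\tfrac16\,\E|Z|^3\le\Gamma\le\tfrac12\,\E|Z|^3 .
\end{equation}
For all $T$, $\mathrm{Var}(\tilde\age(T))\le\Gamma/T$. As $T\to\infty$,
$\sqrt T(\tilde\age(T)-\E[X])$ converges in law to a centered Gaussian with
variance $\Gamma$.
\end{theorem}
\begin{IEEEproof}
By Hoeffding's covariance identity, $\Gamma$ is the integral over $x,y>0$ and
$t\in\R$ of
\[
c(x,y,t)=\Cov\bigl(\ind\{\age(0)>x\},\ind\{\age(t)>y\}\bigr).
\]
The two events say that the windows $[-x,0]$ and $[t-y,t]$ contain no route.
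By Harris--FKG, $c\ge0$. There are three cases.

\emph{Disjoint windows.} The events are independent, so $c=0$.

\emph{Nested windows.} If $x<y$, the windows are nested for $t\in[0,y-x]$, and
then $c=F(x)\Fb(y)$. With the symmetric case $y<x$, the total contribution is
\begin{align*}
N&=2\iint_{x<y}(y-x)F(x)\Fb(y)\,dx\,dy\\
&=\int_0^\infty F(x)\,\E\bigl[((X'-x)^+)^2\bigr]\,dx\\
&=\tfrac13\,\E[(Z^+)^3]=\tfrac16\,\E|Z|^3 .
\end{align*}

\emph{Crossing windows.} For $t>0$, write $(x,y,t)=(v+a,v+b,b)$, where $v>0$
is the length of the overlap and $a,b>0$. This change of variables has unit
Jacobian. By \eqref{eq:two},
\[
c\le\Fb(v+a)\Fb(v+b)\,F(v)/\Fb(v).
\]
With the symmetric case $t<0$, the total contribution is at most
\[
2\int_0^\infty F(v)\,\frac{\bigl(\E[(X-v)^+]\bigr)^2}{\Fb(v)}\,dv .
\]
By Cauchy--Schwarz, the fraction is at most $\E[((X-v)^+)^2]$. So this
contribution is at most $2N$.

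Thus $N\le\Gamma\le3N$, which is \eqref{eq:Gamma}. The bound on the variance
holds because all covariances are nonnegative.

The variables $\int_{k-1}^k\age(t)\,dt$ are decreasing functions of $\omega$,
so they are associated. They are stationary, and their two-sided covariance
series sums to $\Gamma\in(0,\infty)$. A stationary associated sequence with
this property satisfies the central limit theorem with variance $\Gamma$
\cite{NW}. The integral over a final fraction of a unit interval is
negligible.
\end{IEEEproof}

\section{Delivery Rate and Effective Resistance}\label{sec:res}
The min-cut capacity measures how many packets a network can carry. We now
show that the number of \emph{fresh} packets is limited by an electrical
quantity. Consider a simple network in which each node is an endpoint of at
most $D$ links. Let $\ell$ be the smallest number of links on a directed path
from the source to the monitor. Let $\reff$ be the effective resistance
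between them when each link is replaced by a unit resistor. Note that
$\reff\le\ell$.

\begin{theorem}\label{thm:res}
In such a network, if all link rates lie in $[\mu_{\min},\mu_{\max}]$, then
\[
\frac{\mu_{\min}}{\sqrt{12\,\ell}}\le\theta\le
\frac{41\,D\,\mu_{\max}}{\sqrt{\reff}} .
\]
\end{theorem}
\begin{IEEEproof}
Let $S_t$ be the set of nodes that hold a nonnegative timestamp at time
$t\ge0$. This is a Markov chain started from $\{0\}$, in which each link
$(i,j)$ leaving $S_t$ adds $j$ at its own rate. By \eqref{eq:void}, $X$ is
distributed as the time at which $m$ joins. Equivalently \cite{NIA,MM}, $X$ is
the shortest path length from $0$ to $m$ when link $e$ has length $E_e/\mu_e$,
with independent unit exponentials $E_e$.

\emph{Lower bound.} We follow \cite{Aldous}. Let $g(S)$ be the mean remaining
time from state $S$. For a link $e=(i,j)$ leaving $S$, put
$g_e=g(S)-g(S\cup\{j\})\ge0$. Before $m$ joins, $\sum_e\mu_eg_e=1$, and so
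$\sum_e\mu_eg_e^2\le1/\mu_{\min}$. The last sum is the rate of quadratic
variation of the martingale $t+g(S_t)$, stopped when $m$ joins. Hence
$\sigma^2\le\E[X]/\mu_{\min}\le\ell/\mu_{\min}^2$, and \eqref{eq:unc} applies.

\emph{Upper bound.} Rescale time so that $\mu_{\max}=1$, and let
$\delta=1/(16D^2)$. Independently for each link, call $e$ \emph{good} with
conditional probability $\min(1,E_e/\delta)^2$, and \emph{bad} otherwise. Each
link is bad with probability $p\le\delta$. Let $\Gcal$ record the set of bad
links and their lengths. Given $\Gcal$, the variables $E_e$ on good links are
independent with density $u^2$, where
\[
u(w)=(1-p)^{-1/2}e^{-w/2}\min(1,w/\delta),\qquad w\ge0,
\]
and $u(w)=0$ for $w<0$. This function is absolutely continuous on $\R$, and
\[
\|u'\|_2\le(1-p)^{-1/2}\bigl(\delta^{-1/2}+\tfrac12\bigr)\le5D .
\]

Let $\Ecal$ be the event that some path from $0$ to $m$ has only bad links.
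The cut $\{0\}$ shows that $C\le D$. Counting paths,
\begin{equation}\label{eq:bad}
C\,\Prob[\Ecal]\le D\sum_{k\ge\ell}(Dp)^k
\le\frac{2D}{16^{\ell}}\le\frac D{\sqrt{\reff}} .
\end{equation}

Apply a unit voltage between $0$ and $m$, and let $b_e$ be the absolute
voltage drop on link $e$. Then $\|b\|^2=1/\reff$ in the Euclidean norm, and
every path from $0$ to $m$ has $b$-length at least one. We move this length
onto the good links. Put $a_e=0$ if $e$ is bad. If $e$ is good, let $a_e$ be
the sum of $b_{e_k}$ over all sequences $e=e_0,e_1,\ldots,e_k$ of distinct
links, $k\ge0$, in which consecutive links share a node and $e_1,\ldots,e_k$
are bad.

Off $\Ecal$, each bad link on a path from $0$ to $m$ is joined to a good link
of that path by consecutive bad links. So every such path has $a$-length at
least one. Let $M$ be the symmetric $0$--$1$ matrix that records which
distinct links share a node. Its row sums, and hence its norm, are at most
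$2D$. Minkowski's inequality gives
$(\E[a_e^2])^{1/2}\le\sum_kp^{k/2}(M^kb)_e$. Since $2D\sqrt p\le1/2$,
\begin{equation}\label{eq:energy}
(\E\|a\|^2)^{1/2}\le2\|b\|=2/\sqrt{\reff}.
\end{equation}

Condition on $\Gcal$, off $\Ecal$, and write $K(x)=\Prob[X>x\mid\Gcal]$. For
$t>0$, add $ta_e$ to the length of each link. The new shortest path length
$X_t$ is at least $X+t$, and $E_e$ has been shifted by $t\mu_ea_e\le ta_e$. A
shift by $c$ changes $u$ by at most $5Dc$ in $L^2$. The squared $L^2$ distance
between square roots of densities is subadditive over independent coordinates.
The square root of the joint density of the good variables therefore changes
by at most $5Dt\|a\|$ in $L^2$. The triangle inequality on the set of link
lengths for which the shortest path exceeds $x$ gives
\[
\sqrt{K(x-t)}\le\sqrt{\Prob[X_t>x\mid\Gcal]}\le\sqrt{K(x)}+5Dt\|a\| .
\]
So $\sqrt K$ is Lipschitz, and the conditional density of $X$ is at most
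$10D\|a\|\sqrt{K}$.

Write $f=f_1+f_2$, where $f_1$ and $f_2$ are the sub-densities of $X$ off and
on $\Ecal$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
f_1\le20D\sqrt{\Fb/\reff}\quad\text{almost everywhere}.
\]
Theorem~\ref{thm:rate} and \eqref{eq:bad} now give
\begin{align*}
\theta&\le\int hf_1+\int hf_2\\
&\le\frac{20D}{\sqrt{\reff}}\int\frac f{\sqrt{\Fb}}+C\,\Prob[\Ecal]
\le\frac{41D}{\sqrt{\reff}},
\end{align*}
because $\int f/\sqrt{\Fb}=2$.
\end{IEEEproof}

For unit rates and bounded degrees, Theorem~\ref{thm:res} shows that $\theta$
is of order $\ell^{-1/2}$ whenever $\reff$ is comparable to $\ell$. This
covers lines, rings, trees and strips of fixed width with two-way links. In
any finite part of the square grid with unit rates, a monitor at distance $r$
from the source has $\reff$ at least a constant times $\ln r$. It therefore
receives fresh updates at rate $O((\ln r)^{-1/2})$.

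\section{The Line Network Revisited}\label{sec:line}
In the line of \cite{Yates18}, with $\mu_0=\lambda$, the age is a sum of
independent exponential $(\mu_i)$ variables \cite{Yates20}. Thus
$\sigma^2=\sum_{i=0}^n\mu_i^{-2}$ and $C=\min_i\mu_i$. The equivalent queue
does not depend on the order of the servers, and neither do the bounds of
Theorems~\ref{thm:queue}--\ref{thm:clt} when \eqref{eq:unc} is used for
$\theta$ in \eqref{eq:peak}.

We have $\E[Z^2]=2\sigma^2$ and
$\E[Z^4]=12\sigma^4+12\sum_i\mu_i^{-4}\le24\sigma^4$. H\"older's inequality,
\eqref{eq:bias} and \eqref{eq:Gamma} then give, for all rates,
\[
0.28\,\sigma\le\E[R]\le2\sigma,\qquad
0.47\,\sigma^3\le\Gamma\le3.47\,\sigma^3 .
\]
The simulations in \cite{Yates18} use $\lambda=1$ and service rates $1$, $1/2$
and $1/4$. At the outputs of the three servers, $\sigma^2$ equals $2$, $6$ and
$22$, so $\sigma^3$ is about $2.8$, $14.7$ and $103$. This accounts for the
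slower convergence of the running averages that was seen downstream.

An update that travels alone crosses the line in mean time $\E[X]-1/\lambda$.
The survivor bias of the update held by the monitor is therefore
$\E[R]-1/\lambda$. When all rates equal one and $n\to\infty$, this bias is of
order $\sqrt n$, the delivery rate is of order $1/\sqrt n$, and $\Gamma$ is of
order $n^{3/2}$.

\section{Conclusions}\label{sec:concl}
Fake updates simplify the analysis of age by hiding which transmissions carry
new information. We have shown that much of what they hide can be recovered
from the age distribution. A single-source network with Poisson transmissions
has the same age distribution as one M/G/$\infty$ queue at the min-cut rate.
That queue bounds the temporal dependence of the age and the rate of fresh
deliveries. Since the queue is itself such a network, neither of these two
bounds can be improved within the model.

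We do not claim that the numerical constants in \eqref{eq:peak} and
Theorems~\ref{thm:gap}--\ref{thm:res} are optimal. The proofs also need the
transmissions to form a Poisson process that does not depend on the updates
being carried. They do not cover non-exponential service with preemption,
preemption in waiting, or networks that route a single copy of each update.

\end{document}
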